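\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathtt{KL}}
\newcommand{\ilog}{\mathtt{ilog}}
\newcommand{\Test}{\mathtt{Test}}
\newcommand{\Filter}{\mathtt{Filter}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Rounds, Memory and Update Time in Streaming Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the selection of the $k$ best out of $n$ stochastic arms, to accuracy $\eps$ and with confidence $1-\delta$, in one pass over a stream. Maiti, Patil and Khan obtained a sample-efficient algorithm with $r$ rounds of adaptivity and $O(kr)$ stored arms, and asked whether $O(k+r)$ arms suffice. We determine what the arm-memory is needed for.

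For \emph{rounds of adaptivity}, one extra arm is enough. For every $r$, a deterministic $r$-round algorithm with $k+1$ stored arms uses $O\big(\frac{n}{\eps^2}(\log\frac k\delta+\ilog^{(r)}(n))\big)$ pulls, where $\ilog^{(r)}$ is the $r$-fold logarithm. It also finds a near-optimal basis of any matroid of rank $k$. We prove a lower bound that matches up to an absolute constant, even with unlimited memory.

For \emph{update time}, the number of pulls between two arrivals, there is a trade-off at every memory size. With $qk+j$ stored arms, where $1\le j\le k$, the optimal update time is $\Theta\big(\frac1{\eps^2}(\log\frac k\delta+\frac1j\ilog^{(q)}(n))\big)$, provided that $\eps,\delta\le 1/(32\min\{q,\log^*n\})$. It is attained together with the optimal total number of pulls.
\end{abstract}

\section{Introduction}

In the Stochastic Multi-armed Bandit problem, a decision-maker learns about $n$ options, called \emph{arms}, by drawing noisy rewards from them. A basic task is to find, with probability $1-\delta$, a set of $k$ arms whose means are at most $\eps$ below the $k$-th largest mean. Without further constraints this takes $\Theta(\frac n{\eps^2}\log\frac k\delta)$ pulls \citep{EMM02,MT04,KTAS12}. \cite{CGL16} extended the upper bound to the choice of a basis in a matroid of rank $k$.

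Two constraints have received much attention for large $n$. The first limits \emph{adaptivity}: the pulls must be planned in $r$ rounds. About $\log^*n$ rounds are needed for a linear number of pulls, and $r$ rounds cost about $\ilog^{(r)}(n)/\eps^2$ pulls per arm \citep{GS10,AAAK17,JSXC19,CMM20}. The second limits \emph{arm-memory}: the arms pass by in a stream, few can be stored, and a discarded arm is lost. \cite{AW20} showed that one extra arm gives the optimal sample complexity for $k=1$ when the gap between the two best arms is known. \cite{FOP20} treated random order, and \cite{JHTX21} obtained the optimal expected sample complexity for every $k$, every order and unknown gaps. These constant-memory algorithms are fully adaptive. The effort spent on a new arm depends on an accurate estimate of the current leader, which in turn depended on the previous leader.

\cite{MPK20} imposed both constraints at once. Their algorithm keeps a leader for each round, so it stores $O(r)$ arms for $k=1$ and $O(kr)$ arms in general. They closed their paper by asking whether this can be lowered to $O(k+r)$. The underlying question is whether an algorithm can avoid long chains of dependence without keeping separate leaders for separate rounds.

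All of these streaming algorithms also need the stream to wait for them. Each can spend $\Omega(\eps^{-2}\log n)$ pulls between two consecutive arrivals. When arms arrive at a fixed rate, the relevant cost is the largest number of pulls between arrivals, which is the usual notion of \emph{update time} for data streams. We know of no published trade-off between this cost and arm-memory.

Other work on streaming bandits concerns regret \citep{AKP22,W23,HYZ25}, instance-dependent identification in several passes \citep{AW24,KW25}, and sliding windows \citep{BWWZ26}. Arms that arrive over time have been studied from the viewpoint of regret by \cite{GDJGN21} and \cite{ZXY26}. \cite{HLZH26} prove that low regret is incompatible with having both few batches and few bits of memory. Their batches are consecutive stretches of time. The rounds of \cite{MPK20}, which we use, may be interleaved along the stream.

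\subsection{Our Contribution}

We give matching upper and lower bounds for both costs. All hidden constants are absolute.\\

\noindent{\bf Rounds of adaptivity:}
For every $r$, the optimal sample complexity of $r$-round algorithms is
\begin{equation}\label{eq:samples}
\Theta\Big(\frac n{\eps^2}\Big(\log\frac k\delta+\ilog^{(r)}(n)\Big)\Big),
\end{equation}
and it is attained in one pass with $k+1$ stored arms (Theorems \ref{thm:lbrounds} and \ref{thm:rounds}). This answers the question of \cite{MPK20} with no dependence on $r$ at all. The algorithm is deterministic, its bound on the number of pulls holds on every run, and it pulls an arm only when that arm arrives. It works for every matroid of rank $k$, where we are not aware of an earlier bound of the form \eqref{eq:samples} even with unlimited memory. Our lower bound removes the factor $r^4$ lost by \cite{AAAK17}.\\

\noindent{\bf Update time:}
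Write the arm-memory as $m=qk+j$ with $q\ge1$ and $1\le j\le k$. For $\eps,\delta\le1/(32\min\{q,\log^*n\})$, the optimal update time is
\begin{equation}\label{eq:update}
\Theta\Big(\frac1{\eps^2}\Big(\log\frac k\delta+\frac{\ilog^{(q)}(n)}{j}\Big)\Big)
\end{equation}
(Theorems \ref{thm:lbupdate} and \ref{thm:update}). As the memory grows from $k+1$ to $2k$, the second term falls from $\log n$ to $(\log n)/k$. From $2k+1$ to $3k$ it falls from $\log\log n$ to $(\log\log n)/k$, and so on. In particular, if $\ilog^{(r)}(n)\ge\log(k/\delta)$, then spreading the pulls in \eqref{eq:samples} evenly over the stream requires $(r-O(1))k$ stored arms. So memory of order $kr$, which rounds do not need, is the right amount for a stream that cannot wait. The lower bound on the second term holds even when the gap is known, as in the setting of \cite{AW20}. For $m=qk+1$, one algorithm is optimal in samples and update time for each number of rounds (Corollary \ref{cor:main}).\\

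Our algorithms never test an arm against a leader. Each arm gets a permanent \emph{label} from a rough estimate of its mean, and all later pulls only check that the label is not too high. We borrow the tower-like schedule of confidence levels, and its use on blocks of a stream, from \cite{AAAK17}, \cite{AW20} and \cite{MPK20}. Keeping an estimate fixed, and replacing a leader only after a gain of order $\eps$, are ideas found in \cite{MPK20} and \cite{JHTX21}. Spreading expensive work over later updates is standard in data structures.

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, and $\log$ has base two. We set $\ilog^{(0)}(n)=n$ and $\ilog^{(r)}(n)=\max\{1,\log\ilog^{(r-1)}(n)\}$. The least $r$ with $\ilog^{(r)}(n)=1$ is $\log^*n$. We use Hoeffding's inequality in the following form: the average of $s$ independent rewards in $[0,1]$ exceeds its mean by $x$ or more with probability at most $e^{-2sx^2}$, and the same bound holds for the lower tail.

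\section{Model and Problem Definition}

An instance consists of $n\ge2$ arms, named by their positions in the stream. A pull of arm $i$ returns an independent reward in $[0,1]$ with unknown mean $\mu_i$. The instance and its order are arbitrary but fixed in advance. The algorithm is given $n$, $k$ and $\eps,\delta\in(0,1/2]$.

\emph{Period} $t$ begins when arm $t$ arrives. The algorithm may first discard stored arms, and it then either stores arm $t$ or loses it. For the rest of the period it pulls and discards stored arms as it likes. After period $n$ it outputs at most $k$ stored arms.

\begin{definition}[Costs]
The \emph{arm-memory} of an algorithm is the largest number of arms stored at once, including the newest arm. Its \emph{sample complexity} is the largest total number of pulls. Its \emph{update time} is the largest number of pulls in one period. The maxima are over all instances and all runs.
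\end{definition}

As in \cite{AW20}, other stored information is not charged, and our lower bounds allow any amount of it. Our top-$k$ algorithms with arm-memory $m$ need only $O(m)$ words. A word holds a sum of rewards or an integer of $O(\log\frac n{\eps\delta})$ bits.

\begin{definition}[PAC top-$k$ algorithm]
Let $\mu_{(k)}$ be the $k$-th largest mean. An algorithm is \emph{$(\eps,\delta)$-PAC} if, on every instance, with probability at least $1-\delta$ it outputs $k$ arms whose means are all at least $\mu_{(k)}-\eps$.
\end{definition}

\begin{definition}[$r$-round algorithm]
An algorithm is \emph{$r$-round} if each pull is assigned a round in $[r]$ so that the following holds. For every arm and every $\ell$, the number of pulls of that arm in round $\ell$ is a function of the random bits of the algorithm and the rewards observed in rounds $1,\dots,\ell-1$. Each pair of an arm and a round has its own independent sequence of rewards.
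\end{definition}

With all arms at hand, such an algorithm can be run in $r$ parallel batches. \cite{MPK20} also ask that the number of pulls of an arm in a round be fixed before the first of them is made. Algorithm \ref{alg:filter} meets this requirement too.

In Section \ref{sec:rounds} the arms form the ground set of a known matroid of rank $k$. A set $S$ \emph{spans} an arm $e$ if adding $e$ does not increase the rank of $S$. We state the notion of optimality of \cite{CGL16} in these terms.

\begin{definition}[$\eps$-optimal basis]
A basis $S$ is \emph{$\eps$-optimal} if every arm $e$ is spanned by $\{a\in S:\mu_a\ge\mu_e-\eps\}$.
\end{definition}

The top-$k$ problem corresponds to the uniform matroid, in which $S$ spans $e$ exactly when $e\in S$ or $|S|\ge k$. There an $\eps$-optimal basis is a correct top-$k$ output: either it consists of $k$ best arms, or it omits one of them and so all its means are at least $\mu_{(k)}-\eps$.

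\section{Lower Bounds}

In this section $n\ge2k$ and all rewards are Bernoulli. We use three standard properties of the $\KL$-divergence. They follow from the chain rule, data processing, and comparison with the $\chi^2$-divergence; see \cite{LS20}, Chapters 14 and 15.

\begin{thm}\label{thm:kl}
Let $P$ and $Q$ be the laws of the history of an algorithm, up to a given moment, on instances with means $(\mu_i)$ and $(\mu'_i)$. Let $N_i$ be the number of pulls of arm $i$ until then, assumed bounded, and let $\mathtt B(a)$ be the Bernoulli law with mean $a$.
\begin{itemize}
\item $\KL(P,Q)=\sum_i\E_P[N_i]\,\KL(\mathtt B(\mu_i),\mathtt B(\mu'_i))$.
\item For every event $A$, we have $P(A)\ln(1/Q(A))\le\KL(P,Q)+\ln2$.
\item For $a,b\in[1/4,3/4]$, we have $\KL(\mathtt B(a),\mathtt B(b))\le6(a-b)^2$.
\end{itemize}
\end{thm}

The term $\log(k/\delta)$ in our bounds is due to \cite{MT04} and \cite{KTAS12}. Appendix \ref{app:conf} recalls the proof in the form we need.

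\begin{lem}\label{lem:conf}
For $\eps\le1/8$ and $\delta\le1/32$, every $(\eps,\delta)$-PAC algorithm has sample complexity $\Omega(\frac n{\eps^2}\log\frac k\delta)$, and hence update time $\Omega(\frac1{\eps^2}\log\frac k\delta)$.
\end{lem}

\subsection{Rounds of Adaptivity}

\begin{thm}\label{thm:lbrounds}
For $\eps\le1/8$, $\delta\le1/32$ and $r\ge1$, every $r$-round $(\eps,\delta)$-PAC algorithm has sample complexity $\Omega\big(\frac n{\eps^2}(\log\frac k\delta+\ilog^{(r)}(n))\big)$, whatever its arm-memory.
\end{thm}

\begin{proof}
Let $T_\ell=\ilog^{(r+1-\ell)}(n)$ for $\ell\in[r+1]$. By Lemma \ref{lem:conf} we may assume $T_1\ge16\log(k/\delta)\ge80$. Then $T_{\ell+1}=2^{T_\ell}$, $T_1\le T_2^{1/4}$ and $6k\le n^{1/4}$. Suppose that the sample complexity is $ns$ with $s\le T_1/(10^4\eps^2)$.

Let $P_0$ be the law of the run when $k-1$ arms have mean $1$ and all others have mean $1/2$. There are more than $n/2$ arms of the second kind. By Markov's inequality, one of them, say $i$, is pulled at most $6s$ times in expectation and is output with probability at most $6k/n\le n^{-3/4}$. Let $P_i$ be the law when the mean of $i$ is raised to $1/2+2\eps$. Under $P_i$ every correct output contains $i$.

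Let $M_\ell$ be $16\eps^2$ times the number of pulls of $i$ in rounds $1,\dots,\ell$. It is determined before round $\ell$, and $\E_0[M_r]\le T_1/100$. Let $Z_\ell$ be the likelihood ratio of $P_i$ to $P_0$ on the first $\ell$ rounds. The ratio for one pull of $i$ has second moment $1+16\eps^2$ under $P_0$. Conditioning round by round therefore gives $\E_0[Z_\ell^2e^{-M_\ell}]\le1$. If an event $A$ is determined by the first $\ell$ rounds and implies $M_\ell\le T_\ell/8$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
P_i(A)\le\big(e^{T_\ell/8}P_0(A)\big)^{1/2}\le\big(T_{\ell+1}^{1/4}P_0(A)\big)^{1/2}.
\end{equation}

If $i$ is output, then one of the following events occurs:
\begin{align*}
A_0&=\{M_1>T_1/8\},\\
A_\ell&=\{M_\ell\le T_\ell/8,\ M_{\ell+1}>T_{\ell+1}/8\}\qquad(1\le\ell<r),\\
A_r&=\{M_r\le T_r/8,\ i\text{ is output}\}.
\end{align*}
The event $A_0$ depends only on the random bits, so $P_i(A_0)=P_0(A_0)\le0.08$. For $\ell\in[r]$, the event $A_\ell$ is determined by the first $\ell$ rounds and satisfies $P_0(A_\ell)\le T_{\ell+1}^{-3/4}$. This is Markov's inequality for $\ell<r$, and the choice of $i$ for $\ell=r$. By \eqref{eq:cs},
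\[
P_i(i\text{ is output})\le0.08+\sum_{\ell=1}^rT_{\ell+1}^{-1/4}<\frac12,
\]
which contradicts the PAC guarantee.
\end{proof}

\subsection{Update Time}

Suppose that $k$ good arms, the \emph{kings}, are followed by many worse arms. There is a short window in which the algorithm is very unlikely to give up a king. If we place better arms in that window, the algorithm has too few pulls to change its mind before the window ends. It must hold both the old and the new kings, and we can repeat the construction inside the window.

\begin{thm}\label{thm:lbupdate}
Let $m=qk+j$ with $q\ge1$ and $j\in[k]$, and let $\eps,\delta\le1/(32\min\{q,\log^*n\})$. Every $(\eps,\delta)$-PAC algorithm with arm-memory $m$ has update time $\Omega\big(\frac1{\eps^2}(\log\frac k\delta+\frac1j\ilog^{(q)}(n))\big)$.
\end{thm}

\begin{proof}
Let $H=\ilog^{(q)}(n)$. By Lemma \ref{lem:conf} we may assume $H\ge Cj\log(k/\delta)$ for a large absolute constant $C$. Then $q<\log^*n$, so $\eps,\delta\le1/(32q)$. Suppose that the update time is $s\le H/(5000j\eps^2)$.

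Put $H_i=\ilog^{(q-i)}(n)$ for $0\le i\le q$, so that $H_0=H$, $H_{i+1}=2^{H_i}$ and $H_q=n$. Put $v_\ell=1/4+2\eps\ell$; these numbers lie in $[1/4,3/4]$ for $0\le\ell\le q+2$. Define window lengths $w_\ell=\lfloor\sqrt{H_{q+1-\ell}}\rfloor$ for $\ell\in[q]$, and $w_{q+1}=2k$.

\medskip\noindent\emph{The instances.}
We construct intervals $W_1\supset\dots\supset W_{q+1}$ of the stream, with $|W_\ell|=w_\ell$, and instances $\I_0,\dots,\I_{q+1}$. In $\I_0$ all means are $v_0$, and $W_1=[w_1]$. Given $W_\ell$, let $\mathcal K_\ell$ be its first $k$ arms. The instance $\I_\ell$ agrees with $\I_{\ell-1}$ outside $W_\ell$, has means $v_\ell$ on $\mathcal K_\ell$, and has means $v_{\ell-1}$ on the rest of $W_\ell$. The only correct output on $\I_\ell$ is $\mathcal K_\ell$. We say that $\mathcal K_\ell$ is \emph{intact} when all its arms are stored.

To choose $W_{\ell+1}$, write $i=q+1-\ell$. Since $H_i\ge2^H\ge(32k)^C$, both $k$ and $w_{\ell+1}$ are at most $H_i^{1/8}$. Hence $W_\ell\setminus\mathcal K_\ell$ contains at least $H_i^{1/4}$ disjoint intervals of length $w_{\ell+1}$. For each of them, consider the event that $\mathcal K_\ell$ is intact just before its first period but not at the end of its last period. These events are disjoint. Let $W_{\ell+1}$ be an interval whose event has probability at most $H_i^{-1/4}$ on $\I_\ell$.

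Let $P$ be the law of the run on $\I_{q+1}$. The \emph{critical moment} comes just after the algorithm decides whether to store the $(j+1)$-th arm of $W_{q+1}$, before any pull in that period. We show that with positive probability $m+1$ arms are stored at this moment.

\medskip\noindent\emph{The kings are stored.}
Fix $\ell\in[q]$ and let $i=q+1-\ell$. The instances $\I_\ell$ and $\I_{q+1}$ differ only inside $W_{\ell+1}$. By correctness on $\I_\ell$, the set $\mathcal K_\ell$ is therefore intact just before $W_{\ell+1}$ with $P$-probability at least $1-\delta$. Let $A_\ell$ be the event that it is intact then, but not at the critical moment. On $\I_\ell$ this event has probability at most $H_i^{-1/4}\le e^{-H_{i-1}/6}$.

The means in the two instances differ by at most $2\eps(i+1)$, so each pull of an arm of $W_{\ell+1}$ adds at most $24\eps^2(i+1)^2$ to the divergence. Before the critical moment there are at most $sj$ such pulls if $i=1$, and at most $s\sqrt{H_{i-1}}$ if $i\ge2$. Theorem \ref{thm:kl} gives
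\[
P(A_q)\le\frac{6(96\eps^2sj+\ln2)}{H}\le\frac14,
\qquad
P(A_{q+1-i})\le\frac{6(i+1)^2H}{\sqrt{H_{i-1}}}\quad(i\ge2).
\]
For $i\ge2$ we have $H_{i-1}\ge2^{H+i-2}$, so the bounds on the right sum to at most $1/4$ when $C$ is large. Thus all of $\mathcal K_1,\dots,\mathcal K_q$ are intact at the critical moment, except with probability $q\delta+1/2$.

\medskip\noindent\emph{The newest arms are stored.}
If $j<k$, the first $j+1$ arms of $W_{q+1}$ lie in $\mathcal K_{q+1}$. They are all stored at the critical moment except with probability $\delta$. If $j=k$, this holds for the first $k$ of them. To handle the next arm, raise the last $k$ means of $W_{q+1}$ to $v_{q+2}$. This does not affect the run up to the critical moment, and on the new instance that arm belongs to the only correct output. So it too is stored except with probability $\delta$.

As $(q+2)\delta+1/2<1$, the algorithm stores $qk+j+1>m$ arms with positive probability, a contradiction.
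\end{proof}

We used correctness only on instances with a gap of $2\eps$ after the $k$-th mean. Also, the restriction on $\delta$ matters only for the exact number of stored arms. For $j=1$ and any $\delta\le1/32$, the same estimates show that the expected number of arms stored at the critical moment is at least $k(q(1-\delta)-1/2)\ge qk/3$.

\section{Few Rounds with One Extra Arm}\label{sec:rounds}

With one spare slot, we must decide whether an arm advances to the next round before seeing any later arm. We cannot wait for the best arm of a block. Advancing every arm that beats the earlier arms of its block also fails, because on an increasing stream all arms advance.

We instead sort the arms by label and treat each label separately. Arms with the same label are interchangeable once they pass a test, so it suffices to advance the \emph{first} ones that pass in each block. Two further points make this work. Labelling does not cost a round, because the number of pulls in the first test does not depend on the label. And the many labels that hold few arms cause no further pulls, because a first block is small enough to be trusted without another test.

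\medskip\noindent{\bf Parameters.}
Let $\alpha=\eps/7$ and $\lambda=2\log(k/\delta)+16$. If some $r'\in[r]$ has $\ilog^{(r')}(n)\le\lambda$, replace $r$ by the least such $r'$. Define
\[
L_\ell=\max\{\lambda,\ \ilog^{(r+1-\ell)}(n)\}\qquad(\ell\in[r]).
\]
Then $L_1=O(\log\frac k\delta+\ilog^{(r)}(n))$ for the original value of $r$. Moreover $\lambda\le L_1\le\dots\le L_r$ and $L_r\ge\log n$. We have $L_{\ell+1}\le2^{L_\ell}$, with equality for $\ell\ge2$. Consequently
\begin{equation}\label{eq:params}
L_\ell\ge2^{\ell+2},\qquad\sum_{\ell=1}^r2^{-L_\ell}\le3\cdot2^{-\lambda},\qquad k^22^{-\lambda}\le2^{-16}\delta .
\end{equation}

\noindent{\bf Tests.}
Each arm $a$ receives a label $y_a$, which is a multiple of $\alpha$. We call $a$ \emph{$u$-honest} if $\mu_a\ge y_a-u$. For $u<u'$ and $\Lambda\ge3$, the procedure $\Test(u,u',\Lambda)$ makes $\lceil2\Lambda/(u'-u)^2\rceil$ fresh pulls of $a$. The arm \emph{passes} if their average is at least $y_a-(u+u')/2$. The test is \emph{accurate} if the average is within $(u'-u)/2$ of $\mu_a$. Hoeffding's inequality gives the following.

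\begin{obs}\label{obs:test}
A test is inaccurate with probability at most $2e^{-\Lambda}\le2^{-\Lambda}$. In an accurate test, a $u$-honest arm passes, and an arm that passes is $u'$-honest.
\end{obs}

Algorithm \ref{alg:filter} describes a filter with any number $p\le r$ of tests, since Section \ref{sec:update} will need $p<r$. The lists in it are only a device for counting. For each list, the algorithm records its length and the indices of the arms promoted from its current block. In the top-$k$ problem it suffices to count these arms, since Line \ref{ln:span} only asks whether there are already $k$ of them.

\begin{algorithm}[ht!]
\caption{}\label{alg:filter}
\begin{algorithmic}[1]
\STATE $\sigma_\ell=2\alpha(1-2^{-\ell})$ for $\ell\ge0$, and $c_\ell=k\lceil4^{L_\ell}\rceil$ for $\ell\in[r]$.
\STATE For every label $y$ and every $\ell$ there is an initially empty list $(y,\ell)$, cut into consecutive \emph{blocks} of $c_\ell$ entries.
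\STATE \textbf{\underline{Subroutine $\Filter_p(a)$:}}
\STATE Pull $a$ for $\lceil\lambda/\alpha^2\rceil$ times, with average $\widehat\mu_a$, and set $y_a=\alpha(\lfloor\widehat\mu_a/\alpha\rfloor-1)$.
\FOR{$\ell=1$ to $p$}
\STATE Append $a$ to the list $(y_a,\ell)$ and run \emph{test $\ell$}, which is $\Test(\sigma_{\ell-1},\sigma_\ell,3L_\ell)$.
\STATE If $a$ fails, \textbf{return} \emph{rejected}.
\STATE If $a$ is in the first block of its list, \textbf{return} \emph{certified}.
\STATE If the arms promoted earlier from its block span $a$, \textbf{return} \emph{rejected}. Otherwise $a$ is \emph{promoted}.\label{ln:span}
\ENDFOR
\STATE \textbf{return} \emph{survivor}.
\STATE \textbf{\underline{Main loop:}} Start with $S=\emptyset$.
\FOR{each arriving arm $a$}
\STATE Run $\Filter_r(a)$. Add $a$ to $S$ if it is certified, and discard it otherwise.
\STATE If $S$ contains a circuit, discard an arm of smallest label in that circuit.
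\ENDFOR
\STATE Output $S$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:rounds}
For every $r\ge1$ and every matroid of rank $k$, Algorithm \ref{alg:filter} is an $r$-round algorithm with arm-memory $k+1$ and sample complexity $O\big(\frac n{\eps^2}(\log\frac k\delta+\ilog^{(r)}(n))\big)$. It outputs an $\eps$-optimal basis with probability at least $1-\delta$. For the top-$k$ problem, the same guarantees can be obtained with $O(k)$ words.
\end{thm}

\begin{proof}
Round $1$ consists of the labelling pulls and test $1$, which are given to every arm. For $\ell\ge2$, round $\ell$ consists of test $\ell$, and the earlier rounds determine which arms take it. Only an independent set and the newest arm are stored. Lemma \ref{lem:cost} bounds the number of pulls, and Appendix \ref{app:words} bounds the number of words.

For correctness, assume the conclusions of Lemma \ref{lem:filter} with $p=r$. Since $c_r\ge n$, there are no survivors. An arm removed from a circuit is spanned by the rest of the circuit, whose labels are at least its own. By induction, every certified arm $a$ is spanned by the arms of the final set $S$ with label at least $y_a$.

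Let $O$ be the basis of maximum total mean in Lemma \ref{lem:filter}, and let $e\in O$. By (a) and (b), $e$ is spanned by the arms of $S$ with label above $\mu_e-3\alpha$. By (c), these arms have means at least $\mu_e-\eps$. Finally, by optimality of $O$, every arm $f$ is spanned by $\{e\in O:\mu_e\ge\mu_f\}$. So $S$ is an $\eps$-optimal basis.
\end{proof}

\begin{lem}\label{lem:cost}
For $0\le p\le r$, running $\Filter_p$ on all arms takes $O(nL_1/\eps^2)$ pulls. For each $\ell\in[p]$, at most $n4^{-L_\ell}$ arms are promoted after test $\ell$.
\end{lem}

\begin{proof}
A list $(y,\ell)$ with $x$ entries has at most $x/c_\ell$ blocks other than the first. The arms promoted from a block are independent, so there are at most $k$ of them. Summing over labels, at most $nk/c_\ell\le n4^{-L_\ell}$ arms are promoted.

Test $\ell$ takes $\lceil\frac32\,4^\ell L_\ell/\alpha^2\rceil$ pulls. The labels and test $1$ thus cost $O(nL_1/\eps^2)$. Since $L_{\ell+1}\le2^{L_\ell}$, all runs of test $\ell+1$ together cost $O(n4^\ell2^{-L_\ell}/\eps^2)$. By \eqref{eq:params} these terms sum to $O(n/\eps^2)$.
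\end{proof}

We say that an arm is \emph{released} if it is certified or is a survivor.

\begin{lem}\label{lem:filter}
Fix a basis $O$ of maximum total mean, and run $\Filter_p$ on all arms, where $0\le p\le r$. With probability at least $1-19k^22^{-\lambda}$, which exceeds $1-\delta/4$, every $e\in O$ satisfies the following.
\begin{itemize}
\item[(a)] $\mu_e-3\alpha<y_e\le\mu_e$.
\item[(b)] The released $2\alpha$-honest arms with label $y_e$ span $e$.
\item[(c)] Every certified arm with label above $\mu_e-3\alpha$ has mean at least $\mu_e-7\alpha$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $e\in O$. Property (a) holds if $|\widehat\mu_e-\mu_e|<\alpha$, which fails with probability at most $2e^{-2\lambda}\le2^{-\lambda}$. For the other two properties, note that the lists $(y,\ell)$ are determined by the labels and tests $1,\dots,\ell-1$. We may therefore treat them as fixed when bounding probabilities for test $\ell$.

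For (b), define sets $S_0=\{e\},S_1,\dots,S_p$ as follows. Suppose that $S_{\ell-1}$ consists of at most $2k$ consecutive entries of the list $(y_e,\ell)$. Since $c_\ell\ge2k$, it meets at most two blocks, which are adjacent. Let $S_\ell$ be the set of arms promoted from those blocks. If $\ell<p$, it again consists of at most $2k$ consecutive entries of the next list. The probability that test $\ell$ is inaccurate for some arm in those blocks is at most $2c_\ell2^{-3L_\ell}\le4k2^{-L_\ell}$.

Suppose that (a) holds and all these tests are accurate. Then every arm of $S_\ell$ is $\sigma_\ell$-honest, by (a) for $\ell=0$ and by Observation \ref{obs:test} for $\ell\ge1$. Hence every arm of $S_{\ell-1}$ passes test $\ell$, and so it is either certified or spanned by $S_\ell$. The arms of $S_p$ are survivors. Since $\sigma_\ell<2\alpha$, property (b) follows.

For (c), let $y$ be the $d$-th smallest multiple of $\alpha$ above $\mu_e-3\alpha$. An arm with label $y$ passes test $\ell$ only if its average exceeds $y-2\alpha>\mu_e+(d-6)\alpha$. If its mean is below $\mu_e-7\alpha$, this is a deviation of more than $(d+1)\alpha$. The test has at least $6L_\ell/\alpha^2$ pulls, so the probability is at most $e^{-12L_\ell(d+1)^2}\le2^{-3L_\ell-d}$. Only the $c_\ell$ arms in the first block of $(y,\ell)$ can be certified at test $\ell$. Summing over these arms and over $d\ge1$ gives at most $2k2^{-L_\ell}$.

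By \eqref{eq:params}, the total failure probability over all $\ell$ and all $e\in O$ is at most $k(1+18k)2^{-\lambda}\le19k^22^{-\lambda}$.
\end{proof}

\section{Optimal Update Time}\label{sec:update}

We return to the top-$k$ problem, now with arm-memory $m=qk+j$. We run the cheap tests of the filter on arrival and replace the last $q$ tests by \emph{audits}, whose pulls are spread over later periods. An arm may be displaced only by arms that have been checked equally well, with one exception. New arms enter after a weak audit, with only about a $1/j$ fraction of the pulls that would make it reliable. Some of these audits will be wrong. But fewer than $j$ of them will be wrong at any time that matters, and $j-1$ spare slots absorb the errors.

We keep the parameters of Section \ref{sec:rounds}, including the possible reduction of $r$. If $q>r$, we replace $(q,j)$ by $(r,1)$, which only lowers the memory. Set
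\[
p=r-q,\qquad K_h=L_{p+h}\quad(h\in[q]),\qquad K_0=\lambda+K_1/j,\qquad\tau_h=(4-2^{-h})\alpha\quad(h\ge-1).
\]
Thus $K_1=\max\{\lambda,\ilog^{(q)}(n)\}$ and $\tau_{-1}=2\alpha$. For $0\le h\le q$, \emph{audit $h$} is $\Test(\tau_{h-1},\tau_h,3K_h)$. It takes $b_h=\lceil6\cdot4^hK_h/\alpha^2\rceil$ pulls.

\begin{algorithm}[ht!]
\caption{}\label{alg:audit}
\begin{algorithmic}[1]
\STATE Stored arms lie in \emph{classes} $C_0,\dots,C_q$, initially empty.
\STATE The \emph{group} $C_0\cup C_1$ has capacity $k+j-1$. Each of $C_2,\dots,C_q$ is a group of capacity $k$.
\STATE Whenever a group exceeds its capacity, \emph{evict} (discard) its arm of smallest label, choosing the latest arrival in case of a tie.
\FOR{each arriving arm $a$}
\STATE Run $\Filter_p(a)$. If $a$ is rejected, discard it. If it is certified, insert it into $C_q$.
\IF{$a$ is a survivor, say the $t$-th one}
\STATE Run audit $0$ on $a$. Insert $a$ into $C_0$ if it passes, and discard it otherwise.
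\STATE Let $2^h$ be the largest power of two dividing $t$.
\IF{$h<q$ and $C_h\ne\emptyset$}
\STATE \emph{Serve} the earliest arrival in $C_h$: make the next $b_0$ pulls of its audit $h+1$, or as many as remain.
\STATE If this completes the audit, move the arm to $C_{h+1}$ if it passes, and discard it otherwise.
\ENDIF
\ENDIF
\ENDFOR
\STATE Output the $k$ stored arms with the largest labels (all stored arms, if there are fewer).
\end{algorithmic}
\end{algorithm}

If $j=1$, we make all pulls of audit $1$ together with those of audit $0$, and act on the verdict at the time prescribed by Algorithm \ref{alg:audit}. This does not change how the classes evolve. We number the survivors $1,\dots,N$ in order of arrival. \emph{Step $t$} lasts from the arrival of survivor $t$ until the arrival of the next survivor or the end of the stream.

\begin{thm}\label{thm:update}
For all $r,q\ge1$ and $j\in[k]$, Algorithm \ref{alg:audit} is $(\eps,\delta)$-PAC and has arm-memory at most $m=qk+j$. Its sample complexity is $O\big(\frac n{\eps^2}(\log\frac k\delta+\ilog^{(r)}(n))\big)$ and its update time is
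\[
O\Big(\frac1{\eps^2}\Big(\log\frac k\delta+\ilog^{(r)}(n)+\frac{\ilog^{(q)}(n)}j\Big)\Big).
\]
It can be implemented with $O(m)$ words. If $j=1$, it is an $r$-round algorithm.
\end{thm}

\begin{proof}
The capacities add up to at most $m-1$, which leaves a slot for the newest arm. Each stored arm needs $O(1)$ words, and the filter needs $O(k)$ by Appendix \ref{app:words}. Lemma \ref{lem:auditcost} gives the two bounds on pulls, and Lemma \ref{lem:auditcorrect} gives correctness.

If $j=1$, assign audits $0$ and $1$ to round $p+1$. Every survivor takes both in full. For $h\ge1$, assign audit $h+1$ to round $p+h+1$. An arm that completes this audit leaves its group whatever the verdict. So the contents of $C_0,\dots,C_h$ at all times depend only on the filter and on audits $0,\dots,h$. The same is then true of the number of pulls each arm receives in audit $h+1$.
\end{proof}

\begin{lem}\label{lem:auditcost}
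Algorithm \ref{alg:audit} makes $O(nL_1/\eps^2)$ pulls in total and $O((L_1+K_1/j)/\eps^2)$ pulls in each period.
\end{lem}

\begin{proof}
The audits in one step take at most $2b_0$ pulls, plus $b_1$ if $j=1$. This is $O((\lambda+K_1/j)/\eps^2)$, which is $O(K_1/\eps^2)$. If $p=0$, then $K_1=L_1$. If $p\ge1$, Lemma \ref{lem:cost} gives $NK_1\le n4^{-L_p}2^{L_p}\le n$. Together with Lemma \ref{lem:cost} this bounds the total.

In one period the filter makes $O(L_1/\eps^2)$ pulls if $p\le1$, and $O(4^pL_p/\eps^2)$ pulls if $p\ge2$. In the second case $K_1=2^{L_p}$ and $j\le k\le2^{L_p/2}$. By \eqref{eq:params},
\[
4^pL_p\le L_p^3=O(2^{L_p/2})=O(K_1/j).\qedhere
\]
\end{proof}

The next lemma shows that a low class contains only recent survivors. Let $D_0=16k^2$ and $D_h=4^{K_h}$ for $h\in[q]$. This sequence is nondecreasing, and $D_q\ge n$.

\begin{lem}\label{lem:wait}
If survivor $x$ lies in $C_0\cup\dots\cup C_h$ during step $t$, then $t-D_h\le x\le t$.
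\end{lem}

\begin{proof}
The case $h=q$ is trivial, so let $h<q$. Only the earliest arrival in a class is served. By induction on the class, survivors therefore enter each class in order of arrival. The class $C_h$ holds at most $2k$ arms, and its turn comes once in every $2^{h+1}$ steps. Audit $h+1$ needs at most $\lceil4^{h+1}K_{h+1}/K_0\rceil$ services. So an arm leaves $C_h$ at most
\[
d_h=2^{h+1}\cdot2k\cdot\lceil4^{h+1}K_{h+1}/K_0\rceil
\]
steps after entering it. Since $K_1/K_0\le j\le k$, we have $d_0\le16k^2=D_0$, which is at most $4^{K_1}/16$. For $h\ge1$, \eqref{eq:params} gives $256k\le2^{K_h/2}$ and $8^h\le2^{K_h/2}$, so
\[
d_h\le16k\cdot8^h\cdot2^{K_h}\le4^{K_h}/16 .
\]
Finally $\sum_{i=1}^h4^{K_i}\le3\cdot4^{K_h}$, and hence $d_0+\dots+d_h\le D_h$.
\end{proof}

\begin{lem}\label{lem:auditcorrect}
With probability at least $1-\delta$, Algorithm \ref{alg:audit} outputs $k$ arms with means at least $\mu_{(k)}-\eps$.
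\end{lem}

\begin{proof}
The audits do not affect the filter. Condition on the whole run of the filter, and assume the conclusions of Lemma \ref{lem:filter} for a set $O$ of $k$ best arms. Write $\mu=\mu_{(k)}$, and call a label \emph{high} if it exceeds $\mu-3\alpha$.

By (a) and (b), the released $2\alpha$-honest arms with high labels span $O$, so there are at least $k$ of them. By (a) they include every released arm of $O$. Choose $k$ of them, including all released arms of $O$, and place a \emph{token} on each. We will move tokens away from evicted arms so that none is lost.

\medskip\noindent\emph{The good event.}
The \emph{anchors} are $N$ and the numbers of the survivors that start with a token. For $h\in[q]$, a number in $[N]$ is \emph{$h$-covered} if it is within $7D_h$ of an anchor. At most $(k+1)(14D_h+1)\le30k4^{K_h}$ numbers are $h$-covered, and all numbers are $q$-covered. Draw the rewards for all audits of all survivors in advance, and consider three events.
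\begin{itemize}
\item[(E1)] For each $h\in[q]$, audit $h$ is accurate for every $h$-covered survivor.
\item[(E2)] Audit $0$ is accurate for the anchors and for all survivors numbered at least $N-D_0$.
\item[(E3)] For each $1$-covered $t$, audit $0$ is inaccurate for fewer than $j$ survivors in $[t-D_0,t]$.
\end{itemize}
By Observation \ref{obs:test} and \eqref{eq:params}, (E1) fails with probability at most $\sum_{h\ge1}30k2^{-K_h}\le90k2^{-\lambda}$. Event (E2) fails with probability at most $(k+D_0+1)2^{-3\lambda}\le2^{-\lambda}$. Audits of different arms are independent, so (E3) fails for a given $t$ with probability at most
\[
\big((D_0+1)2^{-3K_0}\big)^j=\big((D_0+1)2^{-3\lambda}\big)^j\,2^{-3K_1}\le2^{-3K_1}.
\]
Summing over $t$ gives at most $30k2^{-\lambda}$. All three events thus hold except with probability $121k2^{-\lambda}<\delta/2$. Assume that they do.

\medskip\noindent\emph{The invariant.}
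We maintain the following for all tokens whose first holder has been processed. The tokens lie on distinct stored arms with high labels, and a holder in a class $C_h$ with $h<q$ is $\tau_h$-honest. A token will move only when its holder is evicted, and then to an arm of the same group that has no token. An arm of $O$ keeps its own token as long as it is stored. So every recipient lies outside $O$ and has mean at most $\mu$.

As long as the invariant has held, we have the following for each $h\in[q]$:
\begin{equation}\label{eq:cover}
\parbox{0.82\textwidth}{if a token is in $C_0\cup\dots\cup C_h$ during step $t$, then every survivor in $[t-D_h,t]$ is $h$-covered.}
\end{equation}
This is trivial for $h=q$, so let $h<q$. A token can move to a lower class only from $C_1$ to $C_0$. Hence this token has never been above $C_h$, and it started on a survivor whose number $x_0$ is an anchor. All its recipients were $4\alpha$-honest and had means at most $\mu$. Their labels are among the seven multiples of $\alpha$ in $(\mu-3\alpha,\mu+4\alpha]$. A move never lowers the label, so at most six moves raised it. By Lemma \ref{lem:wait}, each of these increased the number of the holder by at most $D_h$. By the tie-breaking rule, every other move decreased that number. The present holder is thus numbered at most $x_0+6D_h$. Lemma \ref{lem:wait} now gives $x_0\le t\le x_0+7D_h$, which proves \eqref{eq:cover}.

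We check that each event affecting a holder preserves the invariant.
\begin{itemize}
\item \emph{Arrival.} A certified holder enters $C_q$. A holder that is a survivor is $\tau_{-1}$-honest, so it passes audit $0$ by (E2) and enters $C_0$.

\item \emph{Completion of audit $h+1$.} The holder is $\tau_h$-honest. It is $(h+1)$-covered by \eqref{eq:cover} and Lemma \ref{lem:wait}, so it passes by (E1).

\item \emph{Eviction from $C_h$, where $h\ge2$.} The $k$ remaining arms have high labels, and at most $k-1$ of them have tokens. Move the token to one that has none. If $h<q$, that arm is $h$-covered by \eqref{eq:cover} and Lemma \ref{lem:wait}. It passed audit $h$, so it is $\tau_h$-honest.

\item \emph{Eviction from $C_0\cup C_1$.} The $k+j-1$ remaining arms have high labels, and at least $j$ of them have no token. By \eqref{eq:cover}, Lemma \ref{lem:wait} and (E3), fewer than $j$ arms of $C_0$ had an inaccurate audit $0$. So some arm without a token either lies in $C_1$, or lies in $C_0$ and had an accurate audit $0$. Move the token there. If this arm is in $C_0$, it is $\tau_0$-honest. If it is in $C_1$ and $q>1$, it is $\tau_1$-honest as in the previous case.
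\end{itemize}

\noindent\emph{The output.}
At the end, $k$ stored arms have high labels, so all $k$ output arms have high labels. A certified output arm has mean at least $\mu-7\alpha$, by Lemma \ref{lem:filter}(c) for the worst arm of $O$. Any other output arm is a survivor in some class $C_h$, and its number is at least $N-D_h$. Its audit $h$ was accurate by (E1) or (E2). So it is $4\alpha$-honest, and its mean exceeds $\mu-7\alpha=\mu-\eps$.
\end{proof}

\begin{cor}\label{cor:main}
Let $n\ge2k$, let $m=qk+j$ with $q\ge1$ and $j\in[k]$, and let $\eps,\delta\le1/(32\min\{q,\log^*n\})$. Consider $(\eps,\delta)$-PAC algorithms with arm-memory $m$.
\begin{itemize}
\item Their optimal update time is \eqref{eq:update}. It is attained with sample complexity $O(\frac n{\eps^2}\log\frac k\delta)$.
\item If $j=1$, the optimal update time of $r$-round algorithms is $\Theta\big(\frac1{\eps^2}(\log\frac k\delta+\ilog^{(\min\{q,r\})}(n))\big)$. It is attained with the optimal $r$-round sample complexity \eqref{eq:samples}.
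\end{itemize}
\end{cor}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:update}, with $r=\log^*n$ for the first statement. The lower bounds follow from Theorems \ref{thm:lbrounds} and \ref{thm:lbupdate}, since the sample complexity is at most $n$ times the update time.
\end{proof}

\section{Conclusion}

Arm-memory plays different roles for the two costs of single-pass selection. For the total number of pulls, $k+1$ stored arms are as good as $n$, for every number of rounds. For the number of pulls between arrivals, the optimum is given by \eqref{eq:update}, and each further set of $k$ stored arms applies one more logarithm to the dependence on $n$.

Some cases remain open. For $j>1$, Algorithm \ref{alg:audit} may cut an audit short because of the verdict of the same audit on another arm. We do not know whether the gain of a factor $j$ is possible in a bounded number of rounds. Our lower bound on update time does not give the exact trade-off when $\eps$ or $\delta$ is much larger than $1/q$. It also depends on the order of the stream, and the random-order trade-off may be different. Finally, we have determined the update time only for the top-$k$ problem, and it is natural to ask for it under other matroid constraints.

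\begin{thebibliography}{99}

\bibitem[Agarwal et~al., 2017]{AAAK17}
Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. (2017).
Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In {\em COLT}.

\bibitem[Agarwal et~al., 2022]{AKP22}
Agarwal, A., Khanna, S., and Patil, P. (2022).
A sharp memory-regret trade-off for multi-pass streaming bandits. In {\em COLT}.

\bibitem[Assadi and Wang, 2020]{AW20}
Assadi, S. and Wang, C. (2020).
Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In {\em STOC}.

\bibitem[Assadi and Wang, 2024]{AW24}
Assadi, S. and Wang, C. (2024).
The best arm evades: Near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. In {\em COLT}.

\bibitem[Braverman et~al., 2026]{BWWZ26}
Braverman, V., Wang, C., Wang, L., and Zhou, S. (2026).
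Online learning with recency: Algorithms for sliding-window streaming multi-armed bandits. arXiv:2606.08977.

\bibitem[Chen et~al., 2016]{CGL16}
Chen, L., Gupta, A., and Li, J. (2016).
Pure exploration of multi-armed bandit under matroid constraints. In {\em COLT}.

\bibitem[Cohen-Addad et~al., 2020]{CMM20}
Cohen-Addad, V., Mallmann-Trenn, F., and Mathieu, C. (2020).
Instance-optimality in the noisy value- and comparison-model. In {\em SODA}.

\bibitem[Even-Dar et~al., 2002]{EMM02}
Even-Dar, E., Mannor, S., and Mansour, Y. (2002).
PAC bounds for multi-armed bandit and Markov decision processes. In {\em COLT}.

\bibitem[Falahatgar et~al., 2020]{FOP20}
Falahatgar, M., Orlitsky, A., and Pichapati, V. (2020).
Optimal sequential maximization: One interview is enough! In {\em ICML}.

\bibitem[Ghalme et~al., 2021]{GDJGN21}
Ghalme, G., Dhamal, S., Jain, S., Gujar, S., and Narahari, Y. (2021).
Ballooning multi-armed bandits. {\em Artificial Intelligence}, 296.

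\bibitem[Goyal and Saks, 2010]{GS10}
Goyal, N. and Saks, M. (2010).
Rounds vs.\ queries tradeoff in noisy computation. {\em Theory of Computing}, 6.

\bibitem[He et~al., 2025]{HYZ25}
He, Y., Ye, Z., and Zhang, C. (2025).
Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. In {\em SODA}.

\bibitem[Huang et~al., 2026]{HLZH26}
Huang, R., Lyu, Z., Zhu, X., and Huang, Z. (2026).
Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742.

\bibitem[Jin et~al., 2021]{JHTX21}
Jin, T., Huang, K., Tang, J., and Xiao, X. (2021).
Optimal streaming algorithms for multi-armed bandits. In {\em ICML}. Corrected version: arXiv:2410.17835.

\bibitem[Jin et~al., 2019]{JSXC19}
Jin, T., Shi, J., Xiao, X., and Chen, E. (2019).
Efficient pure exploration in adaptive round model. In {\em NeurIPS}.

\bibitem[Kalyanakrishnan et~al., 2012]{KTAS12}
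Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. (2012).
PAC subset selection in stochastic multi-armed bandits. In {\em ICML}.

\bibitem[Karpov and Wang, 2025]{KW25}
Karpov, N. and Wang, C. (2025).
Nearly tight bounds for exploration in streaming multi-armed bandits with known optimality gap. arXiv:2502.01067.

\bibitem[Lattimore and Szepesv\'ari, 2020]{LS20}
Lattimore, T. and Szepesv\'ari, C. (2020).
{\em Bandit Algorithms}. Cambridge University Press.

\bibitem[Maiti et~al., 2020]{MPK20}
Maiti, A., Patil, V., and Khan, A. (2020).
Streaming algorithms for stochastic multi-armed bandits. arXiv:2012.05142.

\bibitem[Mannor and Tsitsiklis, 2004]{MT04}
Mannor, S. and Tsitsiklis, J.~N. (2004).
The sample complexity of exploration in the multi-armed bandit problem. {\em Journal of Machine Learning Research}, 5.

\bibitem[Wang, 2023]{W23}
Wang, C. (2023).
Tight regret bounds for single-pass streaming multi-armed bandits. In {\em ICML}.

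\bibitem[Zheng et~al., 2026]{ZXY26}
Zheng, D., Xu, X., and Yang, Y. (2026).
Multi-armed bandits with arriving arms: Sequential screening, dynamic regret, and sublinear guarantees. arXiv:2606.09002.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:conf}}\label{app:conf}

We follow the counting argument of \cite{KTAS12}. Let the sample complexity be $ns$. For $U\subseteq[n-1]$, let $\I_U$ be the instance in which the arms of $U$ have mean $1/2+2\eps$, arm $n$ has mean $1/2$, and all other arms have mean $1/2-2\eps$. The only correct output is $U\cup\{n\}$ if $|U|=k-1$, and $U$ if $|U|=k$.

Fix $U$ with $|U|=k-1$. At least half of the $n-k$ arms $b\notin U\cup\{n\}$ are pulled at most $2ns/(n-k)\le4s$ times in expectation on $\I_U$. For such an arm, the divergence from $\I_U$ to $\I_{U\cup\{b\}}$ is at most $384\eps^2s$. The output on $\I_U$ is $U\cup\{n\}$ with probability at least $1/2$. By Theorem \ref{thm:kl}, the algorithm gives this output on $\I_{U\cup\{b\}}$, where it is wrong, with probability at least $\frac14e^{-768\eps^2s}$.

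Different pairs $(U,b)$ with the same union give different wrong outputs. Summing the error probabilities over all instances indexed by sets of size $k$, we get
\[
\binom{n-1}{k}\delta\ \ge\ \binom{n-1}{k-1}\cdot\frac{n-k}2\cdot\frac14e^{-768\eps^2s}\ =\ \binom{n-1}{k}\cdot\frac k8\,e^{-768\eps^2s}.
\]
Hence $768\eps^2s\ge\ln\frac k{8\delta}\ge\frac25\ln\frac k\delta$, where the last inequality uses $k/\delta\ge32$.\qed

\section{The Top-$k$ Filter in $O(k)$ Words}\label{app:words}

As written, the filter keeps counters for $O(1/\eps)$ labels. We show that most of them can be dropped. There is nothing to do if $p=0$, so let $p\ge1$.

Let $w=\lceil\sqrt{(\log n)/\lambda}\rceil$. Keep the $k$ largest labels seen so far, with multiplicity, and let $z$ be the smallest of them. Until $k$ arms have arrived, let $z=-\infty$. Call a label \emph{dead} if it is at most $z-(w+2)\alpha$. Since $z$ never decreases, a dead label stays dead. We erase the counters of dead labels. An arm that receives a dead label is rejected after its round-$1$ pulls, without joining a list.

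\medskip\noindent\emph{The guarantees are unchanged.}
The rule depends only on the labels, so it does not affect the rounds, Lemma \ref{lem:cost}, or the proofs of Lemma \ref{lem:filter}(a) and (c). With probability at least $1-2ne^{-2\lambda w^2}\ge1-2^{-\lambda}$, every arm satisfies $|\widehat\mu_a-\mu_a|<w\alpha$. In that case at most $k-1$ arms have a label of $\mu_{(k)}+(w-1)\alpha$ or more. Hence $z<\mu_{(k)}+(w-1)\alpha$ throughout, and no label above $\mu_{(k)}-3\alpha$ ever dies. The proof of (b) concerns only such labels, so it also applies. The failure probability in Lemma \ref{lem:filter} grows by at most $2^{-\lambda}$ and remains below $\delta/4$.

\medskip\noindent\emph{The space.}
Fewer than $k$ arms have labels above $z$. They all lie in first blocks for test $1$, so one counter for each of their labels suffices. At most $w+2$ other labels are not dead. For each of these and each test $\ell$, we store the position in the current block, the number of arms promoted from it, and a bit that marks the first block. This takes $O(\log c_\ell)=O(L_\ell)$ bits.

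Test $r$ needs no counters, since every list for it has only one block. So if $r=1$ we are done. If $r\ge2$, then $\lambda<\log n$, and each label needs $O(L_1+\dots+L_{r-1})=O(\lambda+\log\log n)$ bits. The total for these labels is
\[
O\Big(\big(1+\sqrt{(\log n)/\lambda}\big)(\lambda+\log\log n)\Big)=O(\log n)
\]
bits. The filter therefore uses $O(k)$ words.

\end{document}
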